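\documentclass[12pt]{article}

\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts,mathtools}
\usepackage{hyperref}
\hypersetup{hidelinks=true}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\inn}{\mathrm{int}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{Two Spare Inputs Suffice for Semiglobal Prioritized Linearization of Generic Normal Forms Having Singular Input Gain Matrix}
\author{Claude}
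\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much redundancy is needed to keep the higher-priority tasks of a nonlinear system exactly linearized when their own input gain matrix can lose rank.
The systems are smooth and input-affine, have $m$ independent inputs, and have a global normal form, apart from the rank condition, for $p$ higher-priority outputs of total relative degree $r$.
The underlying idea is that Lie brackets of null-space motions can carry the internal state around the singular set without disturbing these outputs.
First, for $m\ge p+2$, a generic input matrix, and an arbitrary drift, we construct a feedback with a sampled null-space input that linearizes the $p$ outputs exactly, while the whole internal state follows a lower-priority reference with any prescribed accuracy.
The result is semiglobal and needs no minimum phase assumption; the input is bounded but may be large.
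Next, for suitable initial states, smooth dynamic feedback does the same if also $m\ge p+r+q$, where $q$ counts the free parameters of the lower-priority reference, and the feedback can be static if furthermore $m\ge p+4$.
Finally, the bounds $p+2$ and $p+r+q$ cannot be lowered in general.
In particular, for an open set of systems with one spare input and two internal states, a fixed polynomial reference cannot be tracked exactly with bounded input from any initial state.
For analytic systems of relative degree one, we also give a necessary and sufficient condition that involves no genericity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Input-output linearization inverts the input gain matrix, and so it is available only as long as the state stays away from the points where this matrix loses rank \cite{Isidori}.
Most remedies accept a loss of exactness near such points.
They include approximate linearization \cite{HSK}, switching between control laws \cite{TS}, continuation methods \cite{Bor}, and damped inverses combined with task priority \cite{NHY,Chiaverini,AL}.
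An, Lee, and Park \cite{ALP,ALP2} developed the last approach for general input-affine systems.
They order the tasks and linearize them as far as possible in that order.
Their tracking theorem gives ultimate boundedness for the higher-priority tasks, on a set where the gain matrix of \emph{those} tasks is nonsingular, for small references and stable zero dynamics.
A related trade of outputs against inputs, again on sets where the relevant gain matrices are nonsingular, is studied in \cite{MGBF}.

This leaves a basic question open: how many tasks can be guaranteed when the commands are large and would drive the higher-priority tasks into a singularity of their own?
Counting the rank at each state does not answer it, because the inputs that these tasks do not use can change which states are visited.

In this article, we answer the question for generic systems in a global normal form with $m$ independent inputs.
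Let the higher-priority tasks have $p$ outputs and total relative degree $r$, and let the lower-priority tasks prescribe the internal state through $q$ free parameters.
We ask for exact linearization of the former and arbitrarily accurate tracking of the latter, for all commands within a given, arbitrarily large bound.
The numbers of \emph{spare inputs} $m-p$ that suffice generically are
\begin{equation}\label{eq:thresholds}
    m-p\ge 2 \quad\text{for sampled feedback},\qquad
    m-p\ge\max\{2,\,r+q\}\quad\text{for continuous feedback}.
\end{equation}
The first bound does not depend on the dimension of the state or on the number of lower-priority tasks, and neither bound depends on the drift.
If either bound is lowered, then the problem is unsolvable for an open set of systems of suitable state dimension.
For outputs of relative degree one, $q=0$, and $m\ge3$, priority can thus be granted generically to $m-2$ outputs if switching is allowed, and to $\lfloor m/2\rfloor$ outputs if it is not.
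These results use fast null-space motions, and we do not estimate their size.
Our hypotheses differ from those of \cite{ALP}, whose local theorem needs neither genericity nor a global normal form.

Several ingredients are classical.
Bracket-generating driftless systems can follow any path approximately \cite{HH,Liu}, and can be practically stabilized in spite of a drift \cite{MS}.
Generic pairs of vector fields are bracket generating \cite{Lobry}.
In robotics, nonholonomic redundancy has been used for secondary objectives of space robots \cite{NM} and mobile manipulators \cite{FMS}, and the singularities of free-floating manipulators are known to depend on the path \cite{PD}.
These works are the closest in spirit to our constructions.
For holonomic arms, topological obstructions to singularity-free tracking, and their relation to continuous inverse functions, go back to \cite{Gottlieb,BW}.
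We also borrow the return method of \cite{Coron} and the idea of patching finitely many open-loop controls \cite{AB}.
To our knowledge, the thresholds \eqref{eq:thresholds}, the persistent obstruction with one spare input, the static feedback, and the criterion for analytic systems are new.

The article proceeds as follows.
Section~\ref{sec:problem} states the problem and derives two restrictions that every solution must obey.
Section~\ref{sec:linearizers} constructs sampled and smooth linearizers and characterizes when they exist.
Section~\ref{sec:number} proves that \eqref{eq:thresholds} is generically sufficient and cannot be improved.
The proofs of the lemmas are collected in the appendices.

\subsection{Notations}

For a matrix $H$, $\cN(H)$ is its null space, $H^+$ is its Moore--Penrose pseudoinverse, and $\mathrm{adj}(H)$ is its adjugate if it is square.
A matrix is called singular if it does not have full rank.
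The symbol $\col$ denotes vertical stacking, $\eta_{1:q}=\col(\eta_1,\dots,\eta_q)$, and $\eta^\perp=\col(-\eta_2,\eta_1)$ for $\eta\in\R^2$.
We write $\T=\R/\mathbb{Z}$, and $\inn(\cS)$ for the interior of a set $\cS$.

Smooth means $C^\infty$.
Spaces of smooth maps carry the Whitney $C^\infty$ topology: a basic neighborhood bounds the deviation of finitely many derivatives by a positive continuous function.
A set is \emph{residual} if it contains a countable intersection of open dense sets.
Residual sets are dense \cite[\S II.3]{GG}, and a property is \emph{generic} if it holds on a residual set.

\section{Prioritized Control Problem and Null-Space Motion}
\label{sec:problem}

\subsection{Systems With Singular Input Gain Matrix}

Consider a smooth system
\begin{equation}\label{eq:plant}
    \dot x=f(x)+G(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with tasks $[\mathfrak{T}_1,\dots,\mathfrak{T}_k]$ listed in decreasing priority.
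We split the list after $\mathfrak{T}_{i_0}$ and collect the task variables of $\mathfrak{T}_1,\dots,\mathfrak{T}_{i_0}$ in $y=h(x)\in\R^p$, where $1\le p\le m$.
Suppose that there are positive integers $r_1,\dots,r_p$ with $L_GL_f^jh_a\equiv0$ for $0\le j\le r_a-2$.
Let $r=r_1+\dots+r_p$, and let $\xi=\phi(x)\in\R^r$ collect the functions $L_f^jh_a$ for $0\le j\le r_a-1$.
Then
\begin{equation}\label{eq:xi}
    \dot\xi=A\xi+B\big(\kappa(x)+J(x)u\big),\qquad y=C\xi,
\end{equation}
where $(A,B,C)$ consists of $p$ chains of integrators and $J(x)\in\R^{p\times m}$ is the input gain matrix.
We do not assume that $J$ has full rank, and we set
\begin{equation*}
    \Omega=\{x:\mathrm{rank}\,J(x)=p\},\qquad \Sigma=\R^n\setminus\Omega .
\end{equation*}
On $\Omega$, the map $\phi$ is a submersion \cite[\S5.1]{Isidori}.
We assume that its fibers have dimension $d=n-r\ge1$.

On $\Omega$, the inputs that give $\kappa+Ju=v$ are $u=J^+(v-\kappa)+Nu_f$, where $N=I_m-J^+J$ and $u_f$ is free.
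It is convenient to rescale $N$ and define
\begin{equation}\label{eq:null}
    \hat N=\det(JJ^T)I_m-J^T\mathrm{adj}(JJ^T)J,\qquad X=[X_1\ \cdots\ X_m]=G\hat N .
\end{equation}
The matrix $\hat N$ is polynomial in $J$, equals $\det(JJ^T)N$ on $\Omega$, and vanishes on $\Sigma$.
Since $d\phi\,G=BJ$, the \emph{null-space fields} $X_a$ leave $\xi$ unchanged.

\begin{definition}\label{def:good}
    Let $\cG$ be the open set of all $x\in\Omega$ at which the null-space fields and their iterated Lie brackets span $\cN(d\phi(x))$.
    Its complement $\cE=\R^n\setminus\cG\supset\Sigma$ is called the exceptional set.
    \fin
\end{definition}

Except in Theorem~\ref{thm:sampled} and Lemma~\ref{lem:averaging}, we assume that $\xi$ is a part of global coordinates $x=(\eta,\xi)\in\R^d\times\R^r$.
The system then has the \emph{normal form}
\begin{subequations}\label{eq:nf}
\begin{align}
    \dot\eta&=f_\eta(\eta,\xi)+G_\eta(\eta,\xi)u,\\
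    \dot\xi&=A\xi+B\big(\kappa(\eta,\xi)+J(\eta,\xi)u\big).
\end{align}
\end{subequations}
In this case, we write $\Sigma_\xi=\{\eta:(\eta,\xi)\in\Sigma\}$ and $\cE_\xi=\{\eta:(\eta,\xi)\in\cE\}$.

\subsection{Prioritized Linearization Problem}

Once $\xi$ is assigned to the higher-priority tasks, the remaining tasks can only choose $\eta$.
We represent their choice by a continuous \emph{posture map} $\sigma:\R^r\times\R^q\to\R^d$.
Here $w(t)\in\R^q$ collects the lower-priority references, and $\sigma(\xi,w)$ is the desired internal state.
If $q=0$ and $\sigma=0$, the only lower-priority task is to keep $\eta$ small.
The most demanding case is $q=d$ and $\sigma(\xi,w)=w$, in which every internal coordinate has its own reference.
We write
\begin{equation*}
    z=(x,w),\qquad s=(\xi,w)=\Pi(z).
\end{equation*}

Let $\cS\subset\R^{r+q}$ be compact, let $M>0$, and let $s(0)\in\cS$ be given.
A pair $(v,w)$ on an interval $[0,t_1]$ is \emph{admissible} if $v$ is measurable, $w$ is absolutely continuous, $\|v\|,\|\dot w\|\le M$ almost everywhere, and $s(t)\in\cS$ for all $t$, where $\xi$ solves $\dot\xi=A\xi+Bv$.

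\medskip
{\bf Prioritized Linearization Problem}: \textit{
Given \eqref{eq:nf}, a posture map $\sigma$, and $\varepsilon,M>0$, let $\cS=\{s:\|s\|\le M\}$.
Find a controller such that, from a specified initial state and for every admissible pair, the closed-loop solution exists and has the following properties:
\begin{enumerate}
    \item {\bf (Exactness)}: $\kappa(x)+J(x)u=v$ almost everywhere, and $u$ has a bound that does not depend on the pair or on $t_1$;
    \item {\bf (Accuracy)}: $\|\eta(t)-\sigma(s(t))\|<\varepsilon$ for all $t$.
\end{enumerate}}

Exactness is a strong form of the dependence property of \cite{ALP}, because the whole trajectory of $y$ is independent of the lower-priority tasks.
Accuracy implies that the internal state is bounded.

We distinguish three classes of controllers.
A \emph{causal} controller is any map from admissible pairs to inputs such that $u$ on $[0,t]$ depends only on the pair on $[0,t]$.
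A \emph{continuous} controller has the form
\begin{equation}\label{eq:continuous}
    \dot\zeta=F(\zeta,z,v,\dot w),\qquad u=U(\zeta,z,v,\dot w),
\end{equation}
where $\zeta$ has any finite dimension and a specified initial value, and $F$ and $U$ are locally Lipschitz on an open set.
It is \emph{static} if $\zeta$ is absent.
A \emph{sampled} controller has the form
\begin{equation}\label{eq:sampled}
    u=J^+(v-\kappa)+Nu_f+\frac1T\,\hat N\,\mu_{j(z(lT))}\Big(\frac tT-l\Big),\qquad lT\le t<(l+1)T,
\end{equation}
where $T>0$ and the rule $j(\cdot)$ selects one of finitely many smooth functions $\mu_j:[0,1]\to\R^m$.
Only this selection is sampled; the matrices and $\kappa$ are evaluated at the current state.
We take $u_f=0$ unless stated otherwise.
Continuous and sampled controllers are causal.

\begin{definition}\label{def:lin}
    The system \eqref{eq:nf} is $\sigma$-linearizable by a class of controllers if, for all $\varepsilon,M>0$, some controller of the class solves the problem from some initial state with $s(0)=0$.
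    \fin
\end{definition}

This weak requirement on the initial state strengthens our negative results.
The positive results specify larger sets of initial states.

\subsection{Restrictions Imposed by Causality and Continuity}

The problem does not explicitly require the state to avoid $\Sigma$.
The next lemma shows that it must do so, and that a continuous controller must do so along a continuous graph.

\begin{lemma}\label{lem:necessary}
    Suppose that a causal controller achieves exactness for \eqref{eq:nf} with $\cS=\{s:\|s\|\le M\}$.
    \begin{enumerate}
        \item[(a)] On every closed-loop trajectory, $x(t)\in\Omega$ whenever $s(t)\in\inn(\cS)$.
        \item[(b)] There is a constant $c_0$, depending only on $(A,B)$, with the following property.
        If the controller is continuous, $s(0)=0$, and $M>c_0R$, then there is a continuous map $\hat\sigma:\{\|s\|\le R\}\to\R^d$ such that each $(\hat\sigma(s),s)$ lies on a closed-loop trajectory and $(\hat\sigma(s),\xi)\in\Omega$.
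        \fin
    \end{enumerate}
\end{lemma}

\begin{proof}
    See Appendix~\ref{app:necessary}.
\end{proof}

\section{Prioritized Linearizers Avoiding Singularity}
\label{sec:linearizers}

In this section, the null-space fields are regarded as fields in $z$ with zero $w$-component.
We describe the requirements by an open set $\cU\subset\cG\times\R^q$ in which $z$ should remain, and call $\cU\cap\Pi^{-1}(s)$ its \emph{slice} over $s$.
For the problem above, the relevant choice is
\begin{equation}\label{eq:U}
    \cU=\{z:\ x\in\cG,\ \|\eta-\sigma(s)\|<\varepsilon\}.
\end{equation}

\subsection{Sampled Approach}

A sampled controller exists as soon as the slices are connected.
They may change their topology as $s$ varies.

\begin{theorem}\label{thm:sampled}
    Consider \eqref{eq:plant}--\eqref{eq:xi}.
    Let $\cS$ be compact, and let $\cU\subset\cG\times\R^q$ be an open set whose slice over each $s\in\cS$ is nonempty and connected.
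    For every $M>0$ and every compact $\cK_0\subset\cU$, there are a sampled controller \eqref{eq:sampled} and a compact set $\cK_1\subset\cU$ with the following property.
    For all $z(0)\in\cK_0$, all admissible pairs, and all measurable $u_f$ with $\|u_f\|\le M$, the solution exists, stays in $\cK_1$, and satisfies exactness.
    \fin
\end{theorem}

\begin{proof}
    The map $\Pi$ is a submersion on $\cU$, and hence is open.
    Since $\cS$ is compact, there are finitely many closed balls in $\cU$ whose interiors have images covering $\cS$.
    Let $\cK$ be the union of these balls and $\cK_0$.
    Then every slice over $\cS$ meets $\inn(\cK)$.

    Fix $z_*\in\cK\cap\Pi^{-1}(\cS)$.
    Its slice is a connected manifold on which the $X_a$ are bracket generating.
    By the Chow--Rashevskii theorem \cite[Ch.~5]{AS}, any two points of such a manifold are joined by finitely many integral arcs of the fields $\pm X_a$.
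    Join $z_*$ in this way to $\inn(\cK)$, and traverse each arc with a smooth bump function as speed.
    This gives a smooth $\mu_*:[0,1]\to\R^m$, vanishing near $0$ and $1$, for which $dz/d\tau=X(z)\mu_*(\tau)$ steers $z_*$ to $\inn(\cK)$ within $\cU$.
    Let $\cK_*\subset\cU$ be a compact neighborhood of this path.

    If $\mu_*$ is used in \eqref{eq:sampled}, the closed loop in the time $\tau=t/T-l$ is
    \begin{equation*}
        \frac{dz}{d\tau}=X(z)\mu_*(\tau)+Tb,\qquad b=\col\big(f+GJ^+(v-\kappa)+GNu_f,\ \dot w\big).
    \end{equation*}
    On $\cK_*$, the term $b$ is bounded independently of $T$ and of the signals.
    By Gr\"onwall's inequality, there are an open neighborhood $\cO_*$ of $z_*$ and $T_*>0$ such that, for $T\le T_*$, every solution starting in $\cO_*$ stays in $\cK_*$ for $\tau\le1$ and lies in $\inn(\cK)$ at $\tau=1$.

    Cover $\cK\cap\Pi^{-1}(\cS)$ by finitely many of the sets $\cO_*$.
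    Let $T$ be the least of the corresponding $T_*$, let $\cK_1$ be the union of the corresponding $\cK_*$, and let $j(z)$ select the first set that contains $z$.
    Since $JN=J\hat N=0$, we have $\kappa+Ju=v$, and so $s(t)\in\cS$ for an admissible pair.
    By induction, $z(lT)\in\cK\cap\Pi^{-1}(\cS)$ at all sampling instants, and $z(t)\in\cK_1$ between them.
    The input is uniformly bounded because $\cK_1$ is a compact subset of $\Omega\times\R^q$.
\end{proof}

\begin{remark}
    The bound on $u_f$ is arbitrary.
    Thus any bounded lower-priority action can be added to the controller without endangering the higher-priority tasks or the internal state.
    Theorem~\ref{thm:sampled} also covers velocity-controlled redundant arms.
    For them $G=I_n$ and $\cG=\Omega$, so only the assumption on the slices has to be checked.
    \fin
\end{remark}

Call a closed subset of $\R^d$ \emph{thin} if its orthogonal projection onto every hyperplane has empty interior in that hyperplane.

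\begin{corollary}\label{cor:thin}
    Suppose that $\cE_\xi$ is thin for every $\xi$.
    Then, for all $\sigma$, $\varepsilon$, and $M$, and every compact set of initial states in \eqref{eq:U} with $s(0)\in\cS$, one sampled controller solves the problem from all these initial states.
    In particular, \eqref{eq:nf} is $\sigma$-linearizable by sampled controllers.
    \fin
\end{corollary}

\begin{proof}
    A slice of \eqref{eq:U} is an open ball minus a thin set.
    It is nonempty because a thin set has no interior.
    Given two distinct points of the slice, project along the line through them.
    By thinness, arbitrarily small translates of this line miss $\cE_\xi$.
    The two points can be joined to such a translate by short segments in the slice.
    Hence the slice is connected, and Theorem~\ref{thm:sampled} applies.
\end{proof}

\subsection{Smooth Approach}

By Lemma~\ref{lem:necessary}(b), a continuous controller needs a continuous choice of one point in each slice.
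Conversely, the state can be held near such a choice by a fast periodic motion.
We state this for a general submersion, because we will apply it to two different ones.

\begin{lemma}\label{lem:averaging}
    Let $\Pi$ be a submersion from an open subset $\cU$ of a Euclidean space into a Euclidean space.
    Let the columns of $X$ be smooth vector fields on $\cU$ that, together with their iterated brackets, span $\cN(d\Pi)$ everywhere.
    Let $\hat z$ be a smooth map into $\cU$, defined near a compact set $\cS$, with $\Pi(\hat z(s))=s$.
    Let $\beta:\cU\to[0,\infty)$ be continuous.
    Then there exist
    \begin{itemize}
        \item a positive integer $\omega$,
        \item a relatively open set $\cO\subset\T\times\Pi^{-1}(\cS)$ that contains $\{0\}\times\hat z(\cS)$ and has compact closure in $\T\times\cU$, and
        \item a smooth function $\mu(\theta,z)$ defined near this closure,
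    \end{itemize}
    such that every absolutely continuous solution of
    \begin{equation}\label{eq:avg}
        \dot\theta=\omega,\qquad \dot z=X(z)\mu(\theta,z)+b(t),\qquad \|b(t)\|\le\beta(z(t)),
    \end{equation}
    that starts in $\cO$ remains in $\cO$ as long as $\Pi(z(t))\in\cS$.
    \fin
\end{lemma}

\begin{proof}
    See Appendix~\ref{app:averaging}.
\end{proof}

When the bracket condition holds at all nonsingular points, the existence of a continuous controller is therefore a purely topological question.

\begin{theorem}\label{thm:smooth}
    Suppose that $\cG=\Omega$ for \eqref{eq:nf}.
    The system is $\sigma$-linearizable by continuous controllers if and only if, on every closed ball, $\sigma$ is a uniform limit of continuous maps $\hat\sigma$ with $(\hat\sigma(s),\xi)\in\Omega$ for all $s$ in the ball.
    In this case, the controller can be taken smooth, with a single phase variable $\theta$, and it works from $\theta(0)=0$ and a relatively open set of initial states in $\Pi^{-1}(\cS)$ that projects onto $\cS$.
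    \fin
\end{theorem}

\begin{proof}
    Necessity follows from Lemma~\ref{lem:necessary}(b) and accuracy.
    For sufficiency, choose $\hat\sigma$ on $\cS$ with $\|\hat\sigma-\sigma\|<\varepsilon$.
    Its graph is a compact subset of the open set \eqref{eq:U}, so we may replace $\hat\sigma$ by a polynomial map.
    Set $\hat z(s)=(\hat\sigma(s),s)$ and
    \begin{equation*}
        \dot\theta=\omega,\qquad u=J^+(v-\kappa)+\hat N\mu(\theta,z).
    \end{equation*}
    The closed loop has the form \eqref{eq:avg} with $b=\col(f+GJ^+(v-\kappa),\dot w)$, which is bounded by a continuous function of $z$.
    Lemma~\ref{lem:averaging} supplies $\omega$, $\mu$, and the set of initial states.
    Since the closure of $\cO$ is compact, the solution exists and the input is uniformly bounded.
\end{proof}

\subsection{Characterization for Analytic Systems}

If \eqref{eq:nf} is real analytic, then so are the fields \eqref{eq:null}.
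They and all their brackets vanish on $\Sigma$.
Hence $\cE_\xi$ is the common zero set of the determinants formed from any $d$ of these fields and brackets, and is an analytic subset of $\R^d$.
We assign the dimension $-1$ to the empty set.

\begin{theorem}\label{thm:analytic}
    Let \eqref{eq:nf} be real analytic, and consider the following statements:
    \begin{enumerate}
        \item[(a)] $\dim\cE_\xi\le d-2$ for every $\xi$;
        \item[(b)] the system is $\sigma$-linearizable by sampled controllers for every posture map $\sigma$;
        \item[(c)] the system is $\sigma$-linearizable by causal controllers for $\sigma(\xi,w)=w$;
        \item[(d)] $\dim\cE_\xi\le d-2$ for every $\xi$ with $A\xi=0$.
    \end{enumerate}
    Then {\rm(a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d)}.
    If $r_1=\dots=r_p=1$, the four statements are equivalent.
    \fin
\end{theorem}

\begin{proof}
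    An analytic set of dimension at most $d-2$ is a countable union of submanifolds of dimension at most $d-2$, and so is thin.
    Thus (a)$\Rightarrow$(b) follows from Corollary~\ref{cor:thin}, and (b)$\Rightarrow$(c) is immediate.
    If all $r_a=1$, then $A=0$ and (d) coincides with (a).

    To prove (c)$\Rightarrow$(d), suppose that $A\xi_*=0$ and $\dim\cE_{\xi_*}\ge d-1$.
    The command $v=0$ holds $\xi$ at $\xi_*$, and we work in this fiber, with $\|s\|<M$.
    We will find a coordinate box with a coordinate function $g$, taking both signs, such that no closed-loop trajectory can pass from $g<0$ to $g>0$ within the box.

    If $\dim\Sigma_{\xi_*}\ge d-1$, choose the box so that $\{g=0\}\subset\Sigma_{\xi_*}$.
    Lemma~\ref{lem:necessary}(a) then forbids the passage.

    Otherwise, we choose the box in $\Omega$ so that all $X_a$ are tangent to $\{g=0\}$.
    There are two cases.
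    If $\cE_{\xi_*}$ has interior points, then the brackets have constant rank less than $d$ on some open subset of $\R^d\setminus\Sigma_{\xi_*}$, and the Frobenius theorem gives such a $g$.
    If it has none, take a point outside $\Sigma_{\xi_*}$ near which $\cE_{\xi_*}$ is a hypersurface $\{g=0\}$.
    For analytic fields, the rank of the generated Lie algebra is constant along their integral curves \cite{Nagano}, so the $X_a$ are tangent to this hypersurface.

    Let $f^\circ=f_\eta-G_\eta J^+\kappa$.
    On $\{g=0\}$, the function $L_{f^\circ}g$ either vanishes identically or has a strict sign near some point.
    After shrinking the box and possibly replacing $g$ by $-g$, we have $L_{f^\circ}g\le0$ on $\{g=0\}$.
    On a smaller box, this gives $L_{f^\circ}g\le c_1|g|$ and $|L_{X_a}g|\le c_1|g|$ for some $c_1$.
    Every input with $\kappa+Ju=0$ satisfies $u=-J^+\kappa+Nu$.
    Therefore
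    \begin{equation*}
        \dot g\le c_2(1+\|u\|)\,|g|
    \end{equation*}
    for some $c_2$.
    By Gr\"onwall's inequality, a negative value of $g$ cannot reach zero within the box.

    Now fix a pair that steers $s$ from $0$ to $(\xi_*,w_-)$, where $w_-$ lies in the box and $g(w_-)<0$.
    Continue it with $v=0$, while $w$ moves within the box to a point where $g>0$.
    For large $M$, this pair is admissible with $\|s\|<M$.
    For small $\varepsilon$, accuracy forces the forbidden passage.
    This contradicts (c).
\end{proof}

\begin{remark}
    As an example, let $\dot\eta=u\in\R^3$ and $\dot y=a(\eta)^Tu$ with $a=\eta+\lambda\,\col(-\eta_2,\eta_1,0)$.
    The gain vanishes at $\eta=0$.
    If $\lambda=0$, then $y-\|\eta\|^2/2$ is constant, so $y$ cannot be decreased indefinitely.
    If $\lambda\ne0$, then $a^T\mathrm{curl}\,a=2\lambda\eta_3$, so the bracket condition holds for $\eta_3\ne0$.
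    At the other nonzero points, the null space contains the $\eta_3$-direction, and the condition holds by constancy of the rank along integral curves.
    Thus $\cE_\xi=\{0\}$, and statement (b) holds with any analytic drift added.
    \fin
\end{remark}

\section{Number of Spare Inputs}
\label{sec:number}

\subsection{Generic Properties of the Input Matrix}

Fix $m$, $d$, and $r_1,\dots,r_p$.
As in \cite{ALP}, we assume that the inputs are independent, which means that $G$ has rank $m$.
Accordingly, let $\mathcal{M}$ be the open set of smooth maps
\begin{equation*}
    H=\col(J,G_\eta):\R^n\to\R^{(p+d)\times m}
\end{equation*}
that have rank $m$ everywhere.
It is nonempty exactly when $d\ge m-p$, which we assume.
A small perturbation of $H$ does not in general remove $\Sigma$, but it puts $\Sigma$ and the null-space fields in a favorable position.

\begin{lemma}\label{lem:generic}
    Let $m\ge p+2$.
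    There is a residual set $\mathcal{M}_*\subset\mathcal{M}$ such that every $H\in\mathcal{M}_*$ has the following properties:
    \begin{enumerate}
        \item[(a)] $\cG=\Omega$;
        \item[(b)] $\Sigma$ is a finite union of submanifolds of codimension at least $m-p+1$;
        \item[(c)] $\Sigma_\xi$ is thin for every $\xi\in\R^r$;
        \item[(d)] if $m\ge p+4$, then for every $\Lambda\in\R^{2\times d}$, the fields \eqref{eq:null} formed with $J'=\col(J,\Lambda G_\eta)$ in place of $J$, together with their iterated brackets, span $\cN(\Lambda)\times\{0\}$ wherever $J'$ has rank $p+2$.
        \fin
    \end{enumerate}
\end{lemma}

\begin{proof}
    See Appendix~\ref{app:generic}.
\end{proof}

It matters that Item (c) holds in every fiber and not merely in almost every fiber, since the controller has no freedom in choosing $\xi$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
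    Consider \eqref{eq:nf} with $m\ge p+2$, $\col(J,G_\eta)\in\mathcal{M}_*$, and arbitrary smooth $f_\eta$ and $\kappa$.
    Let a posture map $\sigma$ with $q$ parameters and numbers $\varepsilon,M>0$ be given.
    \begin{enumerate}
        \item[(a)] For every compact set of initial states satisfying $x\in\Omega$, $s\in\cS$, and $\|\eta-\sigma(s)\|<\varepsilon$, one sampled controller solves the prioritized linearization problem from all these states.
        \item[(b)] If $m-p\ge r+q$, a smooth controller with one phase variable solves the problem from a relatively open set of initial states in $\Pi^{-1}(\cS)$ that projects onto $\cS$.
        \item[(c)] If $m-p\ge\max\{4,r+q\}$, the controller in {\rm(b)} can be replaced by a smooth static feedback $u=U(x,w,v,\dot w)$.
        \fin
    \end{enumerate}
\end{theorem}

\begin{proof}
    (a) By Items (a) and (c) of Lemma~\ref{lem:generic}, $\cE_\xi=\Sigma_\xi$ is thin for all $\xi$.
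    The claim follows from Corollary~\ref{cor:thin}.

    (b) On a given closed ball, approximate $\sigma$ by a polynomial map $\sigma_1$.
    For $a\in\R^d$, the graph of $\sigma_1+a$ meets $\Sigma\times\R^q$ only if $a$ belongs to the image of
    \begin{equation*}
        \Sigma\times\R^q\ni(\eta,\xi,w)\longmapsto\eta-\sigma_1(\xi,w).
    \end{equation*}
    By Lemma~\ref{lem:generic}(b), the domain is a finite union of manifolds of dimension at most $d+r+q-(m-p+1)<d$.
    The image therefore has measure zero.
    Taking $\hat\sigma=\sigma_1+a$ with a small $a$ outside the image, we can apply Theorem~\ref{thm:smooth}.

    (c) We use two of the spare inputs to run an oscillator inside the plant, and read the phase from its state.
    Take $\hat\sigma$ as in (b), with its graph in the set $\cU$ of \eqref{eq:U} over an open ball containing $\cS$.
    Since $H$ has rank $m$, the spaces $G_\eta\cN(J)$ along this graph form a smooth vector bundle of rank $m-p$.
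    A vector bundle over a ball is trivial.
    We can therefore choose two smooth orthonormal sections of it as the rows of $\Lambda(s)\in\R^{2\times d}$.
    Define
    \begin{equation*}
        \chi=\Lambda(s)\big(\eta-\hat\sigma(s)\big),\qquad J'=\col\big(J,\Lambda(s)G_\eta\big),\qquad \Pi'(z)=(s,\chi).
    \end{equation*}
    On the graph, $\Lambda G_\eta$ maps $\cN(J)$ onto $\R^2$.
    Hence $J'$ has rank $p+2$ on an open neighborhood $\cU'\subset\cU$ of the graph.
    Let $\hat N'$ and $X'$ be given by \eqref{eq:null} with $J'$ in place of $J$.
    The fields $X'_a$ keep $s$ fixed, so $\Lambda(s)$ acts as a constant in their brackets.
    By Lemma~\ref{lem:generic}(d), they and their brackets span $\cN(d\Pi')$ on $\cU'$.
    For small $\rho>0$, the map
    \begin{equation*}
        \hat z(s,\chi)=\big(\hat\sigma(s)+\Lambda(s)^T\chi,\ s\big)
    \end{equation*}
    takes values in $\cU'$ near $\cS'=\cS\times\{\rho/2\le\|\chi\|\le2\rho\}$, and $\Pi'\circ\hat z$ is the identity.

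    Whenever $\kappa+Ju=v$, we have $\dot\chi=\kappa_\chi+\Lambda G_\eta u$, where
    \begin{equation*}
        \kappa_\chi=\Lambda f_\eta+\frac{\partial\chi}{\partial s}\,\col(A\xi+Bv,\dot w).
    \end{equation*}
    Set $g(\chi)=2\pi\chi^\perp+(\rho^2-\|\chi\|^2)\chi$ and
    \begin{equation}\label{eq:static}
        u=(J')^+\col\big(v-\kappa,\ g(\chi)-\kappa_\chi\big)+\hat N'\mu .
    \end{equation}
    For any $\mu$, this gives $\kappa+Ju=v$ and $\dot\chi=g(\chi)$.
    Thus $(s,\chi)$ stays in $\cS'$, and the angle $\vartheta=\arg(\chi)/2\pi\in\T$ satisfies $\dot\vartheta=1$.
    The closed loop is $\dot z=X'\mu+b$, with $b$ bounded by a continuous function of $z$ that does not depend on $\mu$.

    Apply Lemma~\ref{lem:averaging} to $\Pi'$, $X'$, $\hat z$, and $\cS'$.
    Because $\omega$ is an integer, $\theta=\omega\vartheta$ is a well-defined smooth function of $z$ with values in $\T$, and $\dot\theta=\omega$.
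    With $\mu=\mu(\omega\vartheta(z),z)$, the feedback \eqref{eq:static} is smooth and static.
    It solves the problem from every $z$ with $(\omega\vartheta(z),z)\in\cO$.
    These states include a relative neighborhood of $\hat z(s,\col(\rho,0))$ for each $s\in\cS$.
\end{proof}

If the input is allowed to grow with time, all tasks converge.
Their references need only be consistent with some continuous path of states, which need not be a trajectory of the system.

\begin{corollary}\label{cor:tracking}
    Let the system be as in Theorem~\ref{thm:main}.
    Let $x^\star=(\eta^\star,\xi^\star)$ be bounded and continuous on $[0,\infty)$, with $\dot\xi^\star=A\xi^\star+Bv^\star$ for a bounded measurable $v^\star$, and let $A-BK$ be Hurwitz.
    From every $x(0)\in\Omega$, there is a locally bounded input for which the state is bounded, remains in $\Omega$, and satisfies
    \begin{equation*}
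        \frac{d}{dt}(\xi-\xi^\star)=(A-BK)(\xi-\xi^\star),\qquad \eta(t)-\eta^\star(t)\to0 .
    \end{equation*}
    In particular, every continuous task variable converges to its reference value along $x^\star$.
    \fin
\end{corollary}

\begin{proof}
    Under exactness, $v=v^\star-K(\xi-\xi^\star)$ and $\xi$ are known bounded functions of time.
    Choose a continuous $\varepsilon(t)>0$ with $\varepsilon(t)\to0$ and $\varepsilon(0)>\|\eta(0)-\eta^\star(0)\|$.
    Extend $\varepsilon$ and $\eta^\star$ as constants to $t<0$.
    Take $w=t$ and $\cU=\{(x,w):x\in\Omega,\ \|\eta-\eta^\star(w)\|<\varepsilon(w)\}$.
    Its slices are nonempty and connected, as in Corollary~\ref{cor:thin}.
    Apply Theorem~\ref{thm:sampled} successively on the intervals $[l,l+1]$.
    On each one, let $\cS$ be the product of a large closed ball and that interval, and let $\cK_0$ consist of the state reached at time $l$.
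\end{proof}

\subsection{Obstructions With Fewer Spare Inputs}

The following theorem shows that the bounds \eqref{eq:thresholds} cannot be lowered.
Its open sets are open with respect to all the data $(f_\eta,\kappa,J,G_\eta)$, so no genericity assumption can exclude them.

\begin{theorem}\label{thm:sharp}
    Let $p\ge1$ and $r_1,\dots,r_p\ge1$ be arbitrary.
    \begin{enumerate}
        \item[(a)] Let $m=p+1$ and $d=2$.
        There is a nonempty open set of systems \eqref{eq:nf} with independent inputs for which no trajectory with bounded input satisfies
        \begin{equation}\label{eq:ramp}
            y(t)=\col\big(0,\dots,0,\ t^{r_p}/r_p!\big),\qquad -2\le t\le1 .
        \end{equation}
        These systems are not $\sigma$-linearizable by causal controllers for any $\sigma$.
        \item[(b)] Let $0\le m-p<r+q$ and $d\ge\max\{q,\,m-p+1\}$.
        There is a nonempty open set of systems \eqref{eq:nf} with independent inputs for which, if $M>c_0$ and $s(0)=0$, no continuous controller achieves exactness together with $\|\eta_{1:q}-w\|<1/2$.
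        For $q=0$, exactness alone is impossible.
        \fin
    \end{enumerate}
\end{theorem}

The obstruction in (a) is of a different kind from the one in (b).
With one spare input, the null-space motion in each fiber follows the orbits of a single vector field.
A hyperbolic closed orbit cannot be crossed by this motion and survives perturbation.
We arrange a family of such orbits that starts at infinity and shrinks to a singular point, as in an Andronov--Hopf bifurcation, and that the commanded motion can cross only inward.
For $t\in\R$ and $\eta\in\R^2$, define
\begin{equation}\label{eq:trap}
    \psi(\eta)=-\frac{\|\eta\|^2}{1+\|\eta\|^2},\qquad
    a_0(t,\eta)=\frac{-\eta+(t-\psi(\eta))\,\eta^\perp}{(1+\|\eta\|^2)^2}.
\end{equation}
On the surface $t=\psi(\eta)$, we have $\nabla\psi=2a_0$.
Hence a solution of $a_0^T\dot\eta=1$ satisfies $\frac{d}{dt}(t-\psi)=-1$ there, although $t-\psi$ must pass from negative to positive values on $[-2,1]$.
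The next lemma states that this contradiction persists under perturbation, even though no bound on $\dot\eta$ is fixed in advance.

\begin{lemma}\label{lem:wall}
    There is a neighborhood of $(a_0,1)$ among the smooth maps $[-3,2]\times\R^2\to\R^2\times\R$ such that, for every $(a,b)$ in it, no Lipschitz function $\eta:[-2,1]\to\R^2$ satisfies
    \begin{equation}\label{eq:pfaff}
        a(t,\eta)^T\dot\eta=b(t,\eta)
    \end{equation}
    almost everywhere.
    \fin
\end{lemma}

\begin{proof}
    See Appendix~\ref{app:wall}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
    Let $c=m-p+1$.
    In both cases, we perturb a system with $f_\eta=0$, $\kappa=0$, and
    \begin{equation}\label{eq:model}
        J=\begin{bmatrix}I_{p-1}&0\\0&\gamma(x)^T\end{bmatrix},\qquad
        G_\eta=\begin{bmatrix}0&I_c\\0&0\end{bmatrix},
    \end{equation}
    where $\gamma(x)\in\R^c$ and empty blocks are omitted.
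    This system and all nearby ones have independent inputs.

    (a) Here $c=2$.
    Take $\gamma=a_0(\xi_r,\eta)$, where $\xi_r=y_p^{(r_p-1)}$ is the last coordinate of $\xi$.
    Along \eqref{eq:ramp}, $\xi$ is a fixed polynomial function of $t$ with $\xi_r=t$, and $\kappa+Ju=\col(0,\dots,0,1)$.
    For a system near \eqref{eq:model}, the first $p-1$ rows of $J$ and the two rows of $G_\eta$ form a matrix near $I_m$.
    The corresponding equations determine $u$ as an affine function of $\dot\eta$.
    Substituting it into the last row of $\kappa+Ju$ gives an equation of the form \eqref{eq:pfaff}.
    Its coefficients are rational functions of the system data along $\xi(t)$, and they equal $(a_0,1)$ for \eqref{eq:model}.
    They lie in the neighborhood of Lemma~\ref{lem:wall} if the system is close enough to \eqref{eq:model}.
    A trajectory with bounded input is Lipschitz on $[-2,1]$, so none exists.

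    Since $(A,B)$ is controllable, a bounded command steers $\xi$ from $0$ to the initial point of \eqref{eq:ramp} and then generates \eqref{eq:ramp}, up to a time shift.
    For large $M$, this command is admissible with $w=0$, and exactness fails.

    (b) Since $c\le r+q$, we can let $\gamma$ consist of the first $c$ entries of $\col(\xi,\eta_{1:q})$.
    For all nearby systems, the upper left $(p-1)\times(p-1)$ block of $J$ is invertible, and its Schur complement $\tilde\gamma^T$ satisfies $\|\tilde\gamma-\gamma\|<1/2$ on $\R^n$.
    The matrix $J$ is singular wherever $\tilde\gamma=0$.

    Suppose that a controller as in the statement exists, and take $\hat\sigma$ from Lemma~\ref{lem:necessary}(b) with $R=1$.
    For $s'$ in the closed unit ball of $\R^c$, put $s=\col(s',0)=(\xi,w)$ and $\Gamma(s')=\tilde\gamma(\hat\sigma(s),\xi)$.
    Since $\|\hat\sigma_{1:q}(s)-w\|<1/2$, we have $\|\Gamma(s')-s'\|<1$.
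    By Brouwer's theorem, $s'\mapsto s'-\Gamma(s')$ has a fixed point.
    There $\Gamma=0$, which contradicts $(\hat\sigma(s),\xi)\in\Omega$.
\end{proof}

\begin{remark}
    If $2\le m-p<r+q$, a generic system in the open set of Theorem~\ref{thm:sharp}(b) also satisfies Theorem~\ref{thm:main}(a).
    For such a system, switching among finitely many null-space motions achieves what no continuous controller of any dimension can achieve.
    \fin
\end{remark}

\section{Conclusion}

We have shown that a singularity of the higher-priority tasks need not be paid for by inexact linearization.
For a generic global normal form with independent inputs, two spare inputs allow exact semiglobal linearization of these tasks, together with arbitrarily accurate tracking of the internal state.
One spare input does not suffice in general.
Continuous feedback meets a further topological obstruction, which raises the required number to $\max\{2,r+q\}$.

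Several questions remain:
1) how the necessary input magnitude depends on the accuracy $\varepsilon$,
2) whether the obstruction with one spare input also persists for $d>2$,
3) whether static feedback suffices in Theorem~\ref{thm:main}(b) when $m-p$ is two or three,
4) what the exact criterion for analytic systems of higher relative degree is, and
5) what replaces \eqref{eq:thresholds} in structured classes, such as underactuated mechanical systems, whose input fields commute and which are therefore not generic in our sense.

\appendix

\section{Proof of Lemma \ref{lem:necessary}}
\label{app:necessary}

(a) Suppose that $x(t_*)\in\Sigma$ and $s(t_*)\in\inn(\cS)$.
Choose a unit vector $\ell$ with $\ell^TJ(x(t_*))=0$ and $\ell^T\kappa(x(t_*))\le0$.
After $t_*$, replace the pair by $v=M\ell$ and a constant $w$.
The new pair is admissible for a short further time, and by causality the trajectory up to $t_*$ is unchanged.
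Exactness gives
\begin{equation*}
    \ell^TJ(x(t))u(t)=M-\ell^T\kappa(x(t))
\end{equation*}
for almost all $t$ slightly larger than $t_*$.
As $t\downarrow t_*$, the left side tends to zero because $u$ is bounded, while the right side has a limit of at least $M$.
This is a contradiction.

(b) Let $W_c$ be the controllability Gramian of $(A,B)$ on $[0,1]$.
For $s=(\xi_1,w_1)$, the pair
\begin{equation*}
    v(t)=B^Te^{A^T(1-t)}W_c^{-1}\xi_1,\qquad w(t)=tw_1
\end{equation*}
steers $(\xi,w)$ from $0$ to $s$ at time $1$, and it depends linearly on $s$.
Hence $\|v\|$, $\|\dot w\|$, and $\|(\xi,w)\|$ are at most $c_0\|s\|$ on $[0,1]$, for a constant $c_0$ depending only on $(A,B)$.
For $\|s\|\le R$, the pair is admissible and keeps $(\xi,w)$ in $\inn(\cS)$.
Let $\hat\sigma(s)$ be the resulting value of $\eta(1)$.
It is continuous in $s$, because solutions of a locally Lipschitz differential equation depend continuously on parameters.
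By (a), $(\hat\sigma(s),\xi_1)\in\Omega$.

\section{Proof of Lemma \ref{lem:averaging}}
\label{app:averaging}

We first construct a periodic motion along which all fiber directions can be influenced.
Choose $\delta_0>0$ such that the closed $2\delta_0$-neighborhood of $\hat z(\cS)$ lies in $\cU$, and let $\mathcal{V}$ be the open $\delta_0$-neighborhood.
Consider compositions of flows
\begin{equation*}
    \Psi=e^{t_jX_{a_j}}\circ\dots\circ e^{t_1X_{a_1}},\qquad |t_1|+\dots+|t_j|<\tau_0,
\end{equation*}
where $\tau_0$ is so small that they move the points of $\mathcal{V}$ by less than $\delta_0$.
For $z\in\mathcal{V}$, the vectors $D\Psi(z)^{-1}X_a(\Psi(z))$ lie in $\cN(d\Pi(z))$.
Their linear span contains their mixed derivatives $\partial_{t_1}\cdots\partial_{t_j}$ at zero, which are the brackets $[X_{a_1},[\dots,[X_{a_j},X_a]\dots]](z)$.
The span is therefore all of $\cN(d\Pi(z))$.
By compactness, finitely many compositions suffice for all $z$ near $\hat z(\cS)$.

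Traverse each of these compositions and then retrace it backward, using smooth bump functions as speeds.
This gives a smooth $\mu_0:\T\to\R^m$, where $m$ is the number of columns of $X$.
The flow $\Phi_\theta$ of $dz/d\theta=X(z)\mu_0(\theta)$ is defined on $\mathcal{V}$ and satisfies $\Phi_0=\Phi_1=\mathrm{id}$ and $\Pi\circ\Phi_\theta=\Pi$.
Define
\begin{equation*}
    Y(\theta,\bar z)=D\Phi_\theta(\bar z)^{-1}X(\Phi_\theta(\bar z)),\qquad
    W(\bar z)=\int_0^1Y(\theta,\bar z)Y(\theta,\bar z)^Td\theta .
\end{equation*}
Each chosen composition equals $\Phi_\theta$ for some $\theta$.
Thus $W(\bar z)$ is positive semidefinite with range $\cN(d\Pi(\bar z))$ for $\bar z$ near $\hat z(\cS)$.

For $\Pi(\bar z)$ near $\cS$, let $e=\bar z-\hat z(\Pi(\bar z))$.
Since $\Pi(\bar z)=\Pi(\bar z-e)$, Taylor's formula gives $d\Pi(\bar z)e=O(\|e\|^2)$ for small $e$.
The component of $e$ orthogonal to $\cN(d\Pi(\bar z))$ is therefore $O(\|e\|^2)$.
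Hence there are $c_1>0$ and $0<\delta<\delta_0$ such that
\begin{equation}\label{eq:coercive}
    e^TW(\bar z)e\ge c_1\|e\|^2\qquad\big(\Pi(\bar z)\in\cS,\ \|e\|\le\delta\big).
\end{equation}

Now use the coordinates $\bar z=\Phi_\theta^{-1}(z)$.
For a positive integer $\gamma$, set
\begin{equation*}
    \omega=\gamma^2,\qquad \mu=\omega\mu_0(\theta)-\gamma Y(\theta,\bar z)^Te .
\end{equation*}
The term $\omega\mu_0$ accounts for the motion of $\Phi_\theta$, so \eqref{eq:avg} becomes $\dot{\bar z}=-\gamma YY^Te+D\Phi_\theta(\bar z)^{-1}b$.
Since $d\Pi\,Y=0$, it follows that $\dot e=-\gamma YY^Te+O(1)$.
Here and below, $O(1)$ is bounded on the compact set in \eqref{eq:coercive}, uniformly in $\theta$, $b$, and $\gamma$.
Define
\begin{equation*}
    P(\theta,\bar z)=\int_0^\theta e^T\big(Y(\theta',\bar z)Y(\theta',\bar z)^T-W(\bar z)\big)e\,d\theta',\qquad
    V=\frac12\|e\|^2+\frac{P}{\gamma}.
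\end{equation*}
The function $P$ is smooth and $1$-periodic in $\theta$, and $|P|\le c_2\|e\|^2$ for some $c_2$.
For $\gamma\ge4c_2$, we have $\|e\|^2/4\le V\le\|e\|^2$.
Almost everywhere along a solution,
\begin{align*}
    \dot V&=-\gamma e^TYY^Te+O(1)+\frac\omega\gamma\,e^T(YY^T-W)e+\frac1\gamma\frac{\partial P}{\partial\bar z}\dot{\bar z}\\
    &=-\gamma e^TWe+O(1)\ \le\ -\gamma c_1V+c_3,
\end{align*}
with $c_3$ independent of $\gamma$.
Choose $\gamma$ so large that the right side is negative for $V\ge\delta^2/16$, and let
\begin{equation*}
    \cO=\big\{(\theta,\Phi_\theta(\bar z)):\ \Pi(\bar z)\in\cS,\ \|e\|<\delta,\ V<\delta^2/8\big\}.
\end{equation*}
On $\cO$ we have $\|e\|^2<\delta^2/2$.
While $\Pi(z)\in\cS$, a solution could thus leave $\cO$ only by reaching $V=\delta^2/8$, which the estimate on $\dot V$ excludes.
The remaining properties of $\cO$ hold by construction.

\section{Proof of Lemma \ref{lem:generic}}
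\label{app:generic}

We use the jet and multijet transversality theorems \cite[\S II.4]{GG}.
They state that, for a residual set of smooth maps, the jet extension, or the multijet extension on tuples of distinct points, is transverse to a given submanifold.
The preimage of the submanifold is then a submanifold of the same codimension, and it is empty if that codimension exceeds the dimension of the source.
We intersect finitely many such residual sets with $\mathcal{M}$.
Let $c=m-p+1$, and note that $c\ge3$ and $d\ge2$.

(a) In the space of $\ell$-jets of $H$ at a point, let $\mathcal{Z}$ be the set on which $H$ has rank $m$, $J$ has rank $p$, and the brackets of the $X_a$ of length at most $\ell+1$ span fewer than $d$ dimensions.
These brackets are polynomial in the jet, so $\mathcal{Z}$ is semialgebraic.
We claim that, for $\ell\ge d$,
\begin{equation}\label{eq:codim}
    \mathrm{codim}\,\mathcal{Z}\ge\ell+2-d .
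\end{equation}
It suffices to work where a fixed $p\times p$ submatrix of $J$ is invertible.
After reordering the inputs, write $J=[J^{(1)}\ J^{(2)}]$ and $G_\eta=[G^{(1)}\ G^{(2)}]$ with $J^{(1)}$ invertible.
The columns $Z_1,\dots,Z_{m-p}$ of
\begin{equation*}
    Z=G^{(2)}-G^{(1)}(J^{(1)})^{-1}J^{(2)}
\end{equation*}
are linearly independent and are smooth linear combinations of the $X_a$.
Hence their brackets of length at most $\ell+1$ lie in the span of those of the $X_a$.
Replacing $G^{(2)}$ by $Z$ is an invertible rational change of the jet coordinates.

Fix all these coordinates except the jet of $Z_2$.
The matrix
\begin{equation*}
    \big[Z_2\quad \mathrm{ad}_{Z_1}Z_2\quad\cdots\quad \mathrm{ad}_{Z_1}^{\ell}Z_2\big]\in\R^{d\times(\ell+1)}
\end{equation*}
depends linearly on that jet.
The dependence is surjective, because in fiber coordinates with $Z_1=\partial/\partial\eta_1$ the columns are the first $\ell+1$ Taylor coefficients of $Z_2$ in $\eta_1$, up to factorials.
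On $\mathcal{Z}$, the matrix has rank less than $d$, and such matrices form a set of codimension $\ell+2-d$.
This proves \eqref{eq:codim}.
A semialgebraic set is a finite union of submanifolds \cite{BCR}.
For $\ell=n+3d$, the jets of a generic $H$ therefore avoid $\mathcal{Z}$, which gives (a).

(d) Fix $\Lambda$, which must have rank two if $J'$ has rank $p+2$ anywhere.
After a linear change of $\eta$, the entries of $\Lambda\eta$ are two coordinates.
Treat them as parameters, like $\xi$, and treat $\Lambda G_\eta$ as two more rows of $J$.
Since $m-(p+2)\ge2$, the proof of \eqref{eq:codim} applies with $(p+2,d-2)$ in place of $(p,d)$.
Thus the jets for which $H$ and $J'$ have full rank, but the brackets of length at most $\ell+1$ fail to span $\cN(\Lambda)$, have codimension at least $\ell+2-d$.
This condition is semialgebraic jointly in the jet and in $\Lambda$, and $\Lambda$ has $2d$ entries.
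The union over all $\Lambda$ is therefore semialgebraic of codimension at least $\ell+2-3d>n$ \cite{BCR}.
The jets of a generic $H$ avoid it.

(b) For $1\le j\le p$, the $p\times m$ matrices of rank $p-j$ form a submanifold of codimension $j(m-p+j)\ge c$.
A generic $J$ is transverse to each of them.

(c) Let $\nu=r+1$, and let $\mathcal{W}$ be the set of $\nu$-tuples of distinct points of $\Sigma$ that have the same $\xi$-component.
In the space of $\nu$-fold $0$-jets, these conditions define a finite union of submanifolds of codimension at least $(\nu-1)r+\nu c$.
For a generic $H$, the set $\mathcal{W}$ is therefore a finite union of manifolds of dimension at most
\begin{equation}\label{eq:multijet}
    \nu n-(\nu-1)r-\nu c=r+\nu(d-c)<\nu(d-1).
\end{equation}
Suppose that, for some $\xi$, the projection of $\Sigma_\xi$ onto a hyperplane has interior points.
Since $d\ge2$, this projection contains $\nu$ disjoint nonempty open sets.
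Projecting the $\eta$-component of each point of a tuple then maps $\mathcal{W}$ onto a set that contains their product.
This product is open in a space of dimension $\nu(d-1)$, whereas the image has measure zero by \eqref{eq:multijet}.
Hence every $\Sigma_\xi$ is thin.

\section{Proof of Lemma \ref{lem:wall}}
\label{app:wall}

We construct an exact counterpart of the surface $t=\psi(\eta)$ for the perturbed equation.
Below, ``close'' means as close as desired in the Whitney sense, provided that $(a,b)$ is sufficiently close to $(a_0,1)$.
Each construction at a given radius uses only a fixed finite number of derivatives on a compact annulus or disk around that radius.
The resulting smallness conditions are locally finite, so they hold together on a Whitney neighborhood.

\emph{Step 1: Polar coordinates.}
The function $a_0(t,\cdot)$ vanishes only at $\eta=0$.
Its derivative there is the invertible map $\eta\mapsto-\eta+t\eta^\perp$.
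Hence $a(t,\cdot)$ has a single zero, which is smooth in $t$ and close to $0$.
Move it to $0$ by a $t$-dependent change of $\eta$ that is close to the identity and equals the identity for $\|\eta\|\ge1$.
This preserves the form of \eqref{eq:pfaff} and the closeness to $(a_0,1)$, so we may assume that $a(t,0)=0$.

Write $\eta=\rho\,\col(\cos\theta,\sin\theta)$, allowing all real $\rho$, and regard $\psi$ as an even function of $\rho$.
Since $a/\rho$ is smooth in $(t,\rho,\theta)$, we can write
\begin{equation}\label{eq:polar}
    a^Td\eta=-\rho\,\alpha(t,\rho,\theta)\,\big(d\rho-\rho F(t,\rho,\theta)\,d\theta\big).
\end{equation}
Here $\alpha>0$ and $F$ are smooth and close to $(1+\rho^2)^{-2}$ and $t-\psi(\rho)$, respectively.
Both are invariant under $(\rho,\theta)\mapsto(-\rho,\theta+\pi)$.

\emph{Step 2: The surface of closed orbits.}
For fixed $t$, let $\rho(\theta)$ solve $d\rho/d\theta=\rho F$ with $\rho(\theta_0)=\rho_0$, and set
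\begin{equation*}
    D(t,\rho_0,\theta_0)=\int_{\theta_0}^{\theta_0+2\pi}F(t,\rho(\theta),\theta)\,d\theta .
\end{equation*}
This is defined for $t$ near $\psi(\rho_0)$, and $\rho(\theta_0+2\pi)=\rho_0e^{D}$.
For $a=a_0$ and $t=\psi(\rho_0)$, the solution is constant and $D=0$.
In this case, the $t$-derivative $E=1-\psi'(\rho_0)\,\partial\rho/\partial t$ of the integrand satisfies
\begin{equation*}
    \frac{dE}{d\theta}=-\rho_0\psi'(\rho_0)E,\qquad E(\theta_0)=1 .
\end{equation*}
Thus $E>0$ and $\partial D/\partial t>0$, including at $\rho_0=0$.
By the implicit function theorem, the perturbed equation $D=0$ has a unique solution $t=\Psi(\rho_0,\theta_0)$ near $\psi(\rho_0)$, and $\Psi$ is smooth and close to $\psi$.
By uniqueness,
\begin{equation}\label{eq:symmetry}
    \Psi(-\rho,\theta+\pi)=\Psi(\rho,\theta).
\end{equation}
If $D=0$, the solution $\rho(\theta)$ is periodic, and $D$ vanishes for the same $t$ at each point of this solution.
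By local uniqueness, $\Psi$ is constant along it.
Therefore
\begin{equation}\label{eq:invariance}
    \Psi_\theta+\rho F(\Psi,\rho,\theta)\Psi_\rho=0,
\end{equation}
where the subscripts denote partial derivatives.

\emph{Step 3: Behavior at the singular point.}
By \eqref{eq:invariance}, $\Psi(0,\theta)$ is constant.
Thus $\Psi$ is a continuous function of $\eta\in\R^2$, smooth for $\eta\ne0$.
Differentiating \eqref{eq:invariance} in $\rho$ at $\rho=0$ shows that $g(\theta)=\Psi_\rho(0,\theta)$ solves the linear equation
\begin{equation*}
    g'+F(\Psi(0,\theta),0,\theta)\,g=0 .
\end{equation*}
By \eqref{eq:symmetry}, $g(\theta+\pi)=-g(\theta)$.
Hence $g$ has a zero, and so $g\equiv0$.
It follows that $\Psi_\rho/\rho=\int_0^1\Psi_{\rho\rho}(\tau\rho,\theta)\,d\tau$ is smooth and close to $\psi'/\rho$, also near $\rho=0$.
Consequently,
\begin{equation*}
    \lambda=-\frac{\Psi_\rho}{\rho\,\alpha(\Psi,\rho,\theta)}
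\end{equation*}
is close to its unperturbed value $2$.
Combining \eqref{eq:polar} and \eqref{eq:invariance}, we obtain
\begin{equation}\label{eq:gradient}
    \nabla\Psi(\eta)=\lambda(\eta)\,a(\Psi(\eta),\eta)\qquad(\eta\ne0).
\end{equation}
We choose the neighborhood so that $-2<\Psi<1$, $\lambda\ge3/2$, and $b\ge3/4$ everywhere.

\emph{Step 4: The contradiction.}
Suppose that $\eta(t)$ solves \eqref{eq:pfaff} on $[-2,1]$ and has a Lipschitz constant $L>0$.
Then $\|a(t,\eta(t))\|\ge3/(4L)$ almost everywhere, and hence everywhere by continuity.
In particular, $\eta(t)$ stays away from $0$.
The function $\varphi(t)=t-\Psi(\eta(t))$ is therefore Lipschitz, with $\varphi(-2)<0<\varphi(1)$.
Let $t_*$ be its first zero.
By \eqref{eq:gradient} and \eqref{eq:pfaff}, almost everywhere,
\begin{equation*}
    \dot\varphi=1-\lambda\,a(\Psi(\eta),\eta)^T\dot\eta=1-\lambda\,b(t,\eta)+O(|\varphi|)\le-\frac18+O(|\varphi|).
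\end{equation*}
Thus $\varphi$ is strictly decreasing near $t_*$.
This contradicts $\varphi(t)<0=\varphi(t_*)$ for $t<t_*$.

\end{document}
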